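# Least Squares over Any Cone with Õ(κ) Approximate Projections and Õ((n + κw²)d) Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate projections make it possible to solve least squares over an arbitrary cone at any restricted condition number κ. The existing algorithm multiplies by the $n\times d$ data matrix about κ times whenever it halves the error. We give a randomized algorithm that works under the same assumptions, makes the same number of projections up to a constant factor, and spends only $\widetilde O((n+\kappa w^2)d)$ further operations per halving. Here $w$ is a Gaussian width of the cone. The arithmetic is nearly linear in the size of a dense data matrix once $n=\widetilde\Omega(\kappa w^2)$. For underdetermined sparse and low-rank problems, restricted strong convexity already forces this inequality. For Gaussian designs with unknown covariance, we obtain a one-pass algorithm. We also construct cones on which any algorithm with subexponentially many projections needs $\Omega(\kappa w^2)$ samples.

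## 1 Introduction

Many estimators for high-dimensional data fit a linear model under a structural constraint. For a matrix $X\in\mathbb R^{n\times d}$, a vector $y\in\mathbb R^n$, and a cone $C^\star\subseteq\mathbb R^d$ that need not be convex, they target the problem

$$\min_{\theta\in C^\star} f(\theta),\qquad f(\theta)=\tfrac12\|X\theta-y\|_2^2. \tag{1}$$

An iterative method for (1) has two costs: projections onto the cone and products with $X$. Head and tail approximations [9] reduce the first cost, often to $\widetilde O(d)$ per call. Cohen, Hegde, Jegelka, and Schmidt [6] extended them to all cones and all restricted condition numbers κ. Their algorithm 2PHASE-PGD halves the error with $O(\kappa)$ approximate projections and $O(\kappa)$ gradients.

With cheap projections, the gradients dominate the running time, which becomes $O(\kappa nd)$ per halving. Poor conditioning is then paid for twice. It raises the number of observations we need, and it raises the number of times we read each of them. This suggests a question:

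*Can we solve ill-conditioned least squares over a cone in about the time it takes to read the data?*

We show that we can, for every cone with fast approximate projections, provided that $n=\widetilde\Omega(\kappa w^2)$. Table 1 gives examples.

| Constraint set | $w^2$ | Regime | 2PHASE-PGD [6] | This paper |
|---|---|---|---|---|
| Sparsity $s$ | $\widetilde O(s)$ | $\kappa s\le d$ | $O(\kappa nd)$ | $\widetilde O(nd)$ |
| Rank $q$, size $\sqrt d\times\sqrt d$ | $O(q\sqrt d)$ | $\kappa q\le\sqrt d$ | $\widetilde O(\kappa nd)$ | $\widetilde O(nd)$ |
| Tree sparsity | $\widetilde O(s)$ | $\kappa s\le d$ | $\widetilde O(\kappa nd)$ | $\widetilde O(nd)$ |
| Graph sparsity | $\widetilde O(s)$ | $\kappa s\le d$ | $\widetilde O(\kappa nd)$ | $\widetilde O(nd)$ |
| Any cone (projections not counted) | $w^2$ | any | $O(\kappa nd)$ | $\widetilde O((n+\kappa w^2)d)$ |

Table 1: Time to halve the error for a dense matrix $X$ under restricted smoothness and strong convexity, with constant-factor projections. Corollary 6 specifies the trees and graphs.

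Our contributions are the following.

- We give an algorithm for (1) with the running times in Table 1. The matrix $X$ is arbitrary apart from the restricted smoothness and strong convexity assumed in [6].
- We show that, for least squares over any compact convex set, the Frank–Wolfe rate can be attained with $\widetilde O(w^2d)$ amortized operations per step instead of $O(nd)$. The only other cost is an additive $\widetilde O(nd)$. The linear oracle may be approximate.
- For Gaussian designs, we give a one-pass version. Its noiseless sample complexity $\widetilde O(\kappa w^2)$ is optimal up to logarithms, in the worst case over cones, for algorithms that see the cone through subexponentially many projections.

The main idea is to run Frank–Wolfe on many sketches of $X$ at once. A single sketch that is accurate enough for all κ steps has about $\kappa w^2$ rows, which may be as many as $X$ has. We instead use a sketch with about $2^jw^2$ rows once every $2^j$ steps. The smaller sketches are scaled up slightly, and the curvature that they overestimate pays for the error at the next level.

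### 1.1 Related work

The closest work is [6]. We keep its outer loop and stopping rule and replace its inner phase. Its theorem covers general convex objectives, while ours is specific to least squares. We prove every property of the outer loop that we use. Frank–Wolfe with a head approximation is also studied in [22]. For plain sparsity, regularized hard thresholding [2] takes $O(\kappa)$ gradients per halving. Conditional gradient sliding [14, 15] lowers this count to $O(\sqrt\kappa)$ for convex constraints and smooth objectives. A conditional hardness result [17] shows that κ cannot be removed from the output sparsity when one must match the optimal objective value. That result does not address the cost of the gradients.

Sketches whose size depends on a Gaussian width are used for constrained least squares in [19, 20]. Our fast sketch is from [18]. The iterative Hessian sketch [19] combines an exact gradient with a sketched Hessian, and each level of our recursion does something similar. Nested estimators of different sizes appear in variance reduction [23] and in linear system solvers [7]. Variance-reduced Frank–Wolfe methods [8, 21] use on the order of $1/\delta^2$ stochastic gradients for accuracy δ. Their sliding variants use fewer, but the bounds depend on the Euclidean smoothness of single rows, which is of order $d$ for standard Gaussian data. Our count is nearly linear in $1/\delta$ and depends on $w^2$.

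For sparse vectors and low-rank matrices with random rows, multistage stochastic mirror descent [1, 12] already gives one-pass algorithms. These methods rely on mirror maps for the $\ell_1$ and nuclear norms. A cone given through approximate projections comes with no such map. Finally, our lower bound uses a negatively spiked covariance, which was introduced into hardness results for sparse regression in [4, 13].

## 2 Results

All cones contain the origin. We write $k\times C$ for the Minkowski sum of $k$ copies of $C$, and $\|\cdot\|$ for the Euclidean norm. The Gaussian width of a set is $\omega(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is standard normal.

Time counts arithmetic operations. The notation $\widetilde O$ hides polylogarithmic factors in $n$, $d$, the number of oracle calls, and the inverse failure probability. In asymptotic bounds stated in terms of κ, the approximation ratios below are treated as constants.

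**Definition 1** (Restricted smoothness and strong convexity). *The matrix $X$ has restricted smoothness $L$ over a cone $C$ if $\|Xu\|^2\le L\|u\|^2$ on $C$. It has restricted strong convexity $\ell$ over $C$ if $\|Xu\|^2\ge\ell\|u\|^2$ on $C$.*

**Definition 2** (Width). *Let $X$ have restricted smoothness $L$ over $C$. The cone has width at most $w$, where $w\ge1$, if*

$$\mathbb E\sup_{u\in C\cap\mathbb S^{d-1}}|\langle g,Xu\rangle|\le w\sqrt L .$$

If $C$ is a union of $N$ subspaces of dimension at most $s$, Gaussian concentration gives $w^2=O(s+\log N)$ for every such $X$.

### 2.1 Approximate projections

We access the constraint through the two oracles of [6]. Throughout, $0<c_{\mathcal H}\le1\le c_{\mathcal T}$.

**Definition 3** (Head approximation). *A $(C,C_{\mathcal H},c_{\mathcal H})$-head approximation maps each $g\in\mathbb R^d$ to a unit vector $v\in C_{\mathcal H}$ with $\langle g,v\rangle\ge c_{\mathcal H}\langle g,u\rangle$ for all unit vectors $u\in C$.*

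**Definition 4** (Tail approximation). *A $(C,C_{\mathcal T},c_{\mathcal T})$-tail approximation maps each $z\in\mathbb R^d$ to a point $\theta\in C_{\mathcal T}$ with $\|z-\theta\|\le c_{\mathcal T}\|z-u\|$ for all $u\in C$.*

### 2.2 Main results

**Theorem 5** (MULTILEVEL-PGD). *Suppose we have a $(C^\star,C_{\mathcal T},c_{\mathcal T})$-tail approximation and a $(C^\star-C_{\mathcal T},C_{\mathcal H},c_{\mathcal H})$-head approximation. Given $L\ge\ell>0$ and $w\ge1$, put*

$$\kappa=\frac L\ell,\qquad k=\left\lceil 2^{14}\,\frac{(1+c_{\mathcal T})^2}{c_{\mathcal H}^2}\,\kappa\right\rceil .$$

*Assume that*

- *$X$ has restricted smoothness $L$ over $C_{\mathcal H}$, and $C_{\mathcal H}$ has width at most $w$;*
- *$X$ has restricted strong convexity $\ell$ over $C^\star-C_{\mathcal T}-k\times C_{\mathcal H}$.*

*Let $\varepsilon,p\in(0,1/2)$. With probability at least $1-p$, the following holds for all $y$, all $R>0$, and all $\theta^\star\in C^\star$ with $\|\theta^\star\|\le R$. Algorithm 3 returns $\hat\theta\in C_{\mathcal T}$ with*

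$$\|\hat\theta-\theta^\star\|\le\max\left(\varepsilon R,\ \frac{128(1+c_{\mathcal T})^2}{c_{\mathcal H}\,\ell}\,\nu\right),\qquad \nu=\sup_{u\in C_{\mathcal H}\cap\mathbb S^{d-1}}|\langle\nabla f(\theta^\star),u\rangle| .$$

*It makes $O(\log 1/\varepsilon)$ tail calls and $O(k\log1/\varepsilon)$ head calls. Its remaining work takes time*

$$\widetilde O\big((n+kw^2)\,d\,\log 1/\varepsilon\big).$$

The width affects only the running time, and $w=\sqrt n$ is always valid. The term $kw^2$ is often absorbed by $n$, because restricted strong convexity makes $X$ injective on every subspace contained in $k\times C_{\mathcal H}$.

**Corollary 6.** *Under the assumptions of Theorem 5, with exact projections in (i) and the constant-factor projections of [11], [3], and [10] in (ii)–(iv), the total time including projections is $\widetilde O(nd\log1/\varepsilon)$ for:*

*(i) $s$-sparse vectors, if $\kappa s\le d$;*

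*(ii) $\sqrt d\times\sqrt d$ matrices of rank at most $q$, if $\kappa q\le\sqrt d$;*

*(iii) vectors supported in an $s$-node rooted subtree of a complete binary tree, if $s\ge2\log_2(d+1)$ and $\kappa s\le d$;*

*(iv) vectors supported in a set of at most $s$ vertices with at most a given number of connected components, in a connected graph of bounded degree, if $\kappa s\le d$.*

*In (i) and (ii), the condition on κ holds automatically when $n<d$.*

Some restriction of this kind is to be expected. For $C^\star=\mathbb R^d$ and $n=d$, problem (1) is a general dense linear system.

Theorem 5 rests on the following result, which does not involve cones or strong convexity. Let $K$ be a compact convex set. We call a map $\mathcal O:\mathbb R^d\to K$ an *oracle for $x^\star$* if

$$\langle g,\mathcal O(g)\rangle\le\langle g,x^\star\rangle\quad\text{for all } g.$$

By the separation theorem, this implies $x^\star\in K$. Exact linear minimization over $K$ is an oracle for every point of $K$.

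**Theorem 7** (MULTILEVEL-FW). *Let $K\ni0$ be compact and convex, and put $V=K-K$. Suppose that $\|Xu\|^2\le\Lambda$ on $V$ and that $\omega(XV)\le w\sqrt\Lambda$ with $w\ge1$. Let $0<\delta\le\Lambda$ and $p\in(0,1/2)$. With probability at least $1-p$, the following holds for all $y$, all $x^\star$, and every oracle for $x^\star$. Algorithm 2 returns a convex combination $x$ of oracle answers with*

$$f(x)\le f(x^\star)+\delta .$$

*It makes at most $80\Lambda/\delta$ oracle calls and takes additional time $\widetilde O\big(nd+(\Lambda/\delta)\,w^2d\big)$.*

For comparison, ordinary Frank–Wolfe takes time $O((\Lambda/\delta)nd)$.

For random designs, fresh samples can serve as the sketches.

**Theorem 8** (One pass). *Suppose we receive independent samples $(\xi_i,\langle\xi_i,\theta^\star\rangle+e_i)$, where $\xi_i\sim N(0,\Sigma)$ and $e_i\sim N(0,\sigma^2)$ are independent, $\theta^\star\in C^\star$, and $\|\theta^\star\|\le R$. The covariance Σ is unknown and σ is known. Assume the hypotheses of Theorem 5 with $\Sigma^{1/2}$ in place of $X$. Then an algorithm returns $\hat\theta\in C_{\mathcal T}$ with $\|\hat\theta-\theta^\star\|\le\varepsilon R$, with probability at least $1-p$, from*

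$$\widetilde O\left(\kappa w^2\Big(\log\frac1\varepsilon+\frac{\sigma^2}{\ell\,\varepsilon^2R^2}\Big)\right)$$

*samples. It obeys the projection bounds of Theorem 5. Apart from the projections, it spends $O(d)$ amortized time per sample, reads each sample once, and stores $O(d\log k)$ numbers.*

Our last result shows that the factor $\kappa w^2$ is necessary in general, even with exact projections and no noise.

**Theorem 9** (Lower bound). *There are absolute constants $c,c'>0$ with the following property. Let $\kappa\ge c'$, $s\ge c'\log d$, and $d\ge\kappa s$. Consider a randomized algorithm that receives $n\le c\kappa s$ samples as in Theorem 8 with $\sigma=0$. Suppose it sees the cone only through at most $e^{cs}$ exact projections onto $C^\star$ and $C^\star-C^\star$. Then there is an instance with*

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad\|\theta^\star\|\le2,\qquad C^\star-C^\star\text{ of width }O(\sqrt s)\text{ for }L=1,$$

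*on which $\|\hat\theta-\theta^\star\|\ge1/4$ with probability at least $1/2$.*

## 3 Algorithm

In the setting of Theorem 7, let $J\ge1$ be the smallest integer with $J2^J\ge\Lambda/\delta$. Then $J2^J\le4\Lambda/\delta$. Set

$$\eta=\frac1{5J},\qquad \tau_j=\frac{\eta^2\Lambda}{2^j},\qquad \alpha_j=\left(\frac{(1+\eta)^2}{1-\eta}\right)^{J-j},\qquad\beta_j=\frac{\alpha_j}{1-\eta}.$$

We first compute sketches $Y_1,\dots,Y_J$ of $X$ that satisfy

$$\big|\,\|Y_ju\|^2-\|Xu\|^2\big|\le\eta\|Xu\|^2+t^2\tau_j\qquad\text{for all }t\ge0,\ u\in tV. \tag{2}$$

Section 4.1 shows that $\widetilde O(2^jw^2)$ rows suffice for $Y_j$. We write $Q_j=\beta_jY_j^\top Y_j$. This matrix is never formed, and we apply it through two products with $Y_j$.

Algorithm 1 collects $2^j$ oracle answers around a base point $x$. Between its two halves, it corrects the gradient with the sketch of level $j$. Algorithm 2 calls it with growing $j$.

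**Algorithm 1** BLOCK

```
function BLOCK(j, g, x, γ)
    if j = 0 then return O(g) − x
    u₁ ← BLOCK(j − 1, g, x, γ)
    u₂ ← BLOCK(j − 1, g + γ·Q_j·u₁, x, γ)
    return u₁ + u₂
```

**Algorithm 2** MULTILEVEL-FW

```
function MULTILEVEL-FW(f, O, Λ, δ)
    x ← O(∇f(0))
    for j ← 0, …, J do
        γ ← η / 2^j
        repeat 10·J times
            x ← x + γ·BLOCK(j, ∇f(x), x, γ)
    return x
```

For the outer loop, fix a radius $r$. Given $g$, let $v$ be the head approximation of $-g$. Define $\mathcal O_r(g)=(r/c_{\mathcal H})v$ if $\langle g,v\rangle<0$, and $\mathcal O_r(g)=0$ otherwise. Put

$$K_r=\frac r{c_{\mathcal H}}\,\overline{\mathrm{conv}}\big((C_{\mathcal H}\cap\mathbb S^{d-1})\cup\{0\}\big),\qquad\Lambda_r=\frac{4Lr^2}{c_{\mathcal H}^2},\qquad\delta_r=\frac{\ell r^2}{16(1+c_{\mathcal T})^2}.$$

Neither $J$ nor condition (2) depends on $r$, so the sketches are computed only once.

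**Algorithm 3** MULTILEVEL-PGD

```
function MULTILEVEL-PGD(R, ε)
    θ ← 0,  r ← R
    repeat ⌈log₂(1/ε)⌉ times
        z  ← θ + MULTILEVEL-FW(f(θ + ·), O_r, Λ_r, δ_r)
        θ' ← TAIL(z)
        if ‖θ' − θ‖ > 3r/2 then return θ
        θ ← θ',  r ← r/2
    return θ
```

## 4 Proofs

We write $\|u\|_X=\|Xu\|$ and $\|u\|_Q^2=\langle Qu,u\rangle$.

### 4.1 The sketches

We use two known embedding theorems.

**Fact 10.** *Let $T\subset\mathbb R^N$ be a symmetric set in the ball of radius ρ, and let $\eta,p\in(0,1/2)$. There is an absolute constant $c_1$ such that*

$$\sup_{t\in T}\big|\,\|St\|^2-\|t\|^2\big|\le\eta\rho^2$$

*holds with probability at least $1-p$ in each of the following cases.*

*(a) [18] $N\ge2$ is a power of two and $S=\sqrt{N/m}\,PHD$. Here $H$ is the orthonormal Hadamard matrix, $D$ is diagonal with independent random signs, and $P$ selects $m$ rows independently and uniformly. The number of rows satisfies*

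$$m\ge c_1\eta^{-2}\big(1+\omega(T)^2/\rho^2\big)\log^4N\,\log^2(2/p).$$

*(b) [16] $S\in\mathbb R^{m\times N}$ has independent $N(0,1/m)$ entries, and $m\ge c_1\eta^{-2}\big(\omega(T)^2/\rho^2+\log(2/p)\big)$.*

The cited statements take ρ to be the exact radius of $T$. Our form follows by adding to $T$ a vector of length ρ and its negative, which raises the width by at most ρ.

To obtain (2), pad $X$ with zero rows so that their total number is a power of two. Apply Fact 10(a) with failure probability $p/J$ to

$$\rho^2=\eta\Lambda/2^j,\qquad T=\{Xu:u\in V,\ \|u\|_X\le\rho\},$$

and put $Y_j=SX$. Let $u\in V$. If $\|u\|_X\le\rho$, the left side of (2) is at most $\eta\rho^2=\tau_j$. Otherwise $\rho u/\|u\|_X$ lies in $V$, and rescaling bounds the left side by $\eta\|u\|_X^2$. Homogeneity gives (2) for all $t$. By a union bound, (2) holds for all $j$ with probability at least $1-p$.

Since $\omega(T)^2/\rho^2\le2^jw^2/\eta$, the sketch $Y_j$ needs

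$$m_j=O(2^jw^2J^3\Gamma)\ \text{rows},\qquad\Gamma=\log^4(2n)\,\log^2(2J/p). \tag{3}$$

If this exceeds $n$, we take $Y_j=X$. The union bound does not need independence between levels, so they can share one product $HDX$. All sketches are therefore computed in time $O(nd(\log 2n+J))$.

### 4.2 The recursion

The next lemma is deterministic. In particular, the vectors that the algorithm produces may depend on the sketches in any way.

**Lemma 11.** *Assume (2). Let $\mathcal O$ be an oracle for $x^\star$, let $x\in K$, and put $a=x^\star-x$. For all $g\in\mathbb R^d$, $\gamma>0$, and $0\le j\le J$, the vector $u=\mathrm{BLOCK}(j,g,x,\gamma)$ satisfies*

$$\langle g,u\rangle+\frac{\gamma\alpha_j}2\|u\|_X^2\le2^j\langle g,a\rangle+\gamma E_j,\qquad E_j=2^j(1+j\eta)\Lambda+\frac{4^j}{2\eta}\|a\|_X^2. \tag{4}$$

*This remains true if different calls at the same level use different sketches satisfying (2).*

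*Proof.* The vector $u$ is a sum of $2^j$ terms $v-x$ with $v\in K$, so $u\in2^jV$. Also $a\in V$. Since $\eta\le1/5$, we have $(1+\eta)^2/(1-\eta)\le e^{3.25\eta}$. Hence $\alpha_0\le e^{0.65}<2$, and for $j\ge1$,

$$(1-\eta)\beta_j=\alpha_j,\qquad(1+\eta)^2\beta_j=\alpha_{j-1}\le2. \tag{5}$$

We use induction on $j$. For $j=0$, the oracle gives $\langle g,u\rangle\le\langle g,a\rangle$. Moreover, $\alpha_0\|u\|_X^2/2\le\Lambda\le E_0$.

Let $j\ge1$, and write $h=2^{j-1}$ and $Q=Q_j$. Apply the induction hypothesis to $u_1$ with the vector $g$, and to $u_2$ with the vector $g+\gamma Qu_1$. The sum of the two inequalities is

$$\langle g,u\rangle+\gamma\langle Qu_1,u_2\rangle+\frac{\gamma\alpha_{j-1}}2\big(\|u_1\|_X^2+\|u_2\|_X^2\big)\le2h\langle g,a\rangle+\gamma h\langle Qu_1,a\rangle+2\gamma E_{j-1}.$$

For the two cross terms, we use

$$2\langle Qu_1,u_2\rangle=\|u\|_Q^2-\|u_1\|_Q^2-\|u_2\|_Q^2,\qquad h\langle Qu_1,a\rangle\le\frac\eta2\|u_1\|_Q^2+\frac{h^2}{2\eta}\|a\|_Q^2 .$$

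This gives

$$\langle g,u\rangle+\frac\gamma2\left[\|u\|_Q^2+\sum_{i=1}^2\Big(\alpha_{j-1}\|u_i\|_X^2-(1+\eta)\|u_i\|_Q^2\Big)\right]\le2h\langle g,a\rangle+\frac{\gamma h^2}{2\eta}\|a\|_Q^2+2\gamma E_{j-1}. \tag{6}$$

Now apply (2) and (5) to $u\in2hV$, to $u_i\in hV$, and to $a\in V$:

$$\begin{aligned}\|u\|_Q^2&\ge\alpha_j\|u\|_X^2-8h^2\tau_j,\\(1+\eta)\|u_i\|_Q^2&\le\alpha_{j-1}\|u_i\|_X^2+2h^2\tau_j,\\ \|a\|_Q^2&\le2\|a\|_X^2+2\tau_j.\end{aligned}$$

The bracket in (6) is therefore at least $\alpha_j\|u\|_X^2-12h^2\tau_j$. It follows that

$$\langle g,u\rangle+\frac{\gamma\alpha_j}2\|u\|_X^2\le2^j\langle g,a\rangle+\gamma\left(2E_{j-1}+\frac{h^2}\eta\|a\|_X^2+\Big(6+\frac1\eta\Big)h^2\tau_j\right).$$

Finally, $(6+1/\eta)h^2\tau_j\le2^j\eta\Lambda$, and $2E_{j-1}+h^2\|a\|_X^2/\eta+2^j\eta\Lambda=E_j$. ∎

### 4.3 Proof of Theorem 7

Assume (2), and consider one update $x^+=x+\gamma u$ at level $j$. Since $\gamma2^j=\eta$, we have $x^+=(1-\eta)x+\eta\bar v$, where $\bar v$ is the mean of the $2^j$ oracle answers. Thus every iterate is a convex combination of oracle answers and lies in $K$.

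Multiply (4) by γ and take $g=\nabla f(x)$. Using $\alpha_j\ge1$ and $j\eta\le1$, we get

$$f(x^+)-f(x)=\gamma\langle g,u\rangle+\frac{\gamma^2}2\|u\|_X^2\le\eta\Big(\langle g,a\rangle+\frac12\|a\|_X^2\Big)+\frac{2\eta^2\Lambda}{2^j}.$$

Because $f$ is quadratic, the term in parentheses equals $f(x^\star)-f(x)$. So the gap $\Delta(x)=\max(f(x)-f(x^\star),0)$ obeys

$$\Delta(x^+)\le(1-\eta)\Delta(x)+2\eta^2\Lambda\,2^{-j}. \tag{7}$$

The starting point $x_0$ has gap at most $\Lambda/2$, since

$$f(x_0)\le f(0)+\langle\nabla f(0),x^\star\rangle+\Lambda/2\le f(x^\star)+\Lambda/2.$$

Let $\Delta_j$ be the gap after level $j$, and let $\Delta_{-1}=\Delta(x_0)$. Each level makes $10J=2/\eta$ updates, so (7) gives $\Delta_j\le\Delta_{j-1}/4+2\eta\Lambda2^{-j}$. Therefore

$$\Delta_J\le\frac\Lambda{8\cdot4^J}+\frac{4\eta\Lambda}{2^J}\le\frac{5\eta\Lambda}{2^J}=\frac\Lambda{J2^J}\le\delta .$$

The number of oracle calls is $1+10J(2^{J+1}-1)\le20J2^J\le80\Lambda/\delta$. There are $O(J^2)$ full gradients. A call to BLOCK at level $j$ applies $Q_i$ exactly $2^{j-i}$ times for each $1\le i\le j$. By (3), this costs $O(w^2J^4\Gamma d)$ per oracle call. The total time is

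$$O\big(nd(\log 2n+J^2)+(\Lambda/\delta)\,w^2d\,J^4\Gamma\big).\qquad∎$$

### 4.4 Proof of Theorem 5

The set $K_r$ meets the hypotheses of Theorem 7 with $\Lambda_r$ and $w$. Also $\Lambda_r/\delta_r=64(1+c_{\mathcal T})^2\kappa/c_{\mathcal H}^2$, so each round makes at most $k/3$ head calls. This proves the resource bounds. From now on, assume (2).

Suppose a round starts with $\|\theta-\theta^\star\|\le r$. Then $x^\star=\theta^\star-\theta$ lies in $C^\star-C_{\mathcal T}$ and has norm at most $r$. By Definition 3, $\mathcal O_r$ is an oracle for $x^\star$. Theorem 7 gives $f(z)\le f(\theta^\star)+\delta_r$ and $z-\theta\in k\times C_{\mathcal H}$.

The vector $\theta^\star-z$ lies both in $K_r-K_r$ and in $C^\star-C_{\mathcal T}-k\times C_{\mathcal H}$. Hence

$$\frac\ell2\|z-\theta^\star\|^2\le f(z)-f(\theta^\star)-\langle\nabla f(\theta^\star),z-\theta^\star\rangle\le\delta_r+\frac{2\nu r}{c_{\mathcal H}} .$$

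Let $r_\star=32(1+c_{\mathcal T})^2\nu/(c_{\mathcal H}\ell)$. If $r\ge r_\star$, the right side is at most $2\delta_r$. The tail guarantee then yields

$$\|\theta'-\theta^\star\|\le(1+c_{\mathcal T})\|z-\theta^\star\|\le r/2 .$$

So the stopping test does not fire, and $\|\theta-\theta^\star\|\le r$ holds again after the update.

If $r\ge r_\star$ in every round, the final error is at most $\varepsilon R$. Otherwise, consider the first round with $r<r_\star$. The error at its start is at most $r$. The accepted moves from then on have total length at most $\frac32(r+r/2+\cdots)=3r$. The final error is thus at most $4r_\star$. ∎

### 4.5 Proof of Corollary 6

In each case, $C_{\mathcal H}\supseteq C^\star$ is a model of the same kind with parameters larger by a constant factor. One projection costs $\widetilde O(d)$, or $\widetilde O(qd)$ in case (ii); see [6, Table 1]. The low-rank projections are randomized, and we include their failure probabilities in $p$.

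In cases (i), (iii), and (iv), the vectors of $C_{\mathcal H}$ are $O(s)$-sparse, so $w^2=O(s\log d)$. Moreover, $C^\star$ contains the coordinate subspaces of $\Omega(d/s)$ disjoint sets of size $\Omega(s)$:

- In (i), any disjoint sets of size $s$ will do.
- In (iii), take the largest complete subtrees at the bottom of the tree that have at most $s/2$ nodes. Together with its path to the root, each has at most $s$ nodes.
- In (iv), cut a spanning tree into connected pieces of size between $\Omega(s)$ and $s$, with at most one smaller piece left over. Bounded degree makes this possible.

Hence $k\times C_{\mathcal H}$ contains a subspace of dimension $\Omega(\min(ks,d))=\Omega(\kappa s)$. Since $X$ is injective on it, $n=\Omega(\kappa s)$.

In case (ii), $C_{\mathcal H}$ consists of the matrices of rank at most $q'=O(q)$. Its unit sphere has a $1/4$-net of size $36^{(2\sqrt d+1)q'}$ [5]. A difference of two such matrices splits into two orthogonal matrices of rank at most $q'$. So the supremum in Definition 2 is at most twice the maximum over the net, and $w^2=O(q\sqrt d)$. The cone $k\times C_{\mathcal H}$ contains all matrices supported on $\min(kq,\sqrt d)$ fixed rows. Thus $n\ge\min(kq\sqrt d,d)\ge\kappa q\sqrt d$.

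In all cases $\kappa w^2=\widetilde O(n)$, and the projections of one round cost $\widetilde O(nd)$. If $n<d$, the inequalities $n\ge\min(ks,d)$ in (i) and $n\ge\min(kq\sqrt d,d)$ in (ii) imply the stated conditions on κ. ∎

### 4.6 Proof of Theorem 8

We run Algorithm 3 on the population objective $\frac12\|\Sigma^{1/2}(\theta-\theta^\star)\|^2$, for which $\nu=0$. Three changes are needed.

*Sketches.* Each time BLOCK applies $Q_j$, we let the rows of $Y_j$ be $m_j$ fresh covariates divided by $\sqrt{m_j}$. The product $Y_j^\top Y_ju_1$ can be accumulated one sample at a time. By Fact 10(b) and the argument of Section 4.1, $m_j=\widetilde O(2^jw^2)$ suffices for (2) to hold at all calls with probability at least $1-p/2$. Lemma 11 then applies.

*Gradients.* We replace each full gradient by the empirical gradient of $m$ fresh samples. Consider a round with $\|\theta-\theta^\star\|\le r$, so that $x^\star=\theta^\star-\theta\in K$. The gap at $x\in K$ is $\Delta=\frac12\|\Sigma^{1/2}(x-x^\star)\|^2\le\Lambda/2$. Let ζ be the gradient error at $x$, and put $Z=\sup_{v\in V}\langle\zeta,v\rangle$.

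The residuals $\rho_i=\langle\xi_i,x-x^\star\rangle-e_i$ are Gaussian with variance $b^2=2\Delta+\sigma^2$. If $b=0$, then $\zeta=0$. Otherwise, write

$$\xi_i=\frac{\rho_i}{b^2}\,\Sigma(x-x^\star)+\xi_i',$$

where $\xi_i'$ is Gaussian, is independent of $\rho_i$, and has covariance $\Sigma'\preceq\Sigma$. Then

$$\zeta=\Big(\frac{\|\rho\|^2}{mb^2}-1\Big)\Sigma(x-x^\star)+\frac1m\sum_{i=1}^m\rho_i\xi_i' .$$

For $v\in V$ we have $|\langle\Sigma(x-x^\star),v\rangle|\le b\sqrt\Lambda$. Given the residuals, the last term is $\|\rho\|/m$ times a $N(0,\Sigma')$ vector. The supremum of that vector over $V$ has mean at most $w\sqrt\Lambda$ and Gaussian tails with variance parameter Λ.

For $m\ge t\ge1$, concentration therefore gives the following with probability $1-O(e^{-t})$:

$$Z\le bB\le\frac\Delta2+B^2+\sigma B,\qquad\text{where } B=O\Big(\sqrt{\Lambda(w^2+t)/m}\Big).$$

So $m=\widetilde O\big(\Lambda w^2(1/\delta+\sigma^2/\delta^2)\big)$ ensures $Z\le(\Delta+\delta)/2$ at all calls, with probability at least $1-p/2$.

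*Schedule.* Applying Lemma 11 with $g=\nabla f(x)+\zeta$ adds $\eta\langle\zeta,x^\star-\bar v\rangle\le\eta Z$ to the bound on $f(x^+)$. Inequality (7) becomes

$$\Delta(x^+)-\delta\le(1-\eta/2)\big(\Delta(x)-\delta\big)+2\eta^2\Lambda2^{-j}.$$

We make $20J$ updates per level. The calculation of Section 4.3, applied to $\max(\Delta-\delta,0)$, gives a final gap of at most $3\delta$. We take $\delta=\delta_r/3$. Each round then has error at most $\delta_r$ and makes $O(k)$ head calls.

The doubled schedule may use more than $k$ head answers, so we check that restricted strong convexity still applies. Write $x=z-\theta$ as a convex combination of oracle answers. Let $x'$ be the mean of $k$ independent draws from this combination. Then $\mathbb Ex'=x$ and $x^\star-x'\in C^\star-C_{\mathcal T}-k\times C_{\mathcal H}$. Maurey's sampling argument gives

$$\ell\|x-x^\star\|^2\le\mathbb E\|\Sigma^{1/2}(x'-x^\star)\|^2\le\|\Sigma^{1/2}(x-x^\star)\|^2+\Lambda_r/k\le3\delta_r .$$

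This implies $\|z-\theta^\star\|\le r/(2(1+c_{\mathcal T}))$. As in Section 4.4, every round therefore halves the error bound.

A round of radius $r$ uses $\widetilde O\big(\kappa w^2(1+\sigma^2/(\ell r^2))\big)$ samples. Summing over the radii, all of which exceed $\varepsilon R$, gives the sample bound. The recursion has depth $J=O(\log k)$ and keeps $O(1)$ vectors per level, which gives the memory bound. ∎

### 4.7 Proof of Theorem 9

We hide the line through $\theta^\star$ among many decoy lines. Put $\mu=\sqrt{s/d}$. We take $c$ small enough and then $c'$ large enough.

*The decoys.* There are $N=\lceil e^{10s}\rceil$ unit vectors $a_i$ such that

$$|\langle a_i,a_j\rangle|\le\tfrac1{10}\quad(i\ne j),\qquad\max_i|\langle g,a_i\rangle|\ge\mu\|g\|\quad\text{for all }g. \tag{8}$$

To see this, normalize independent standard Gaussian vectors $z_i$. Since $d\ge c's$, the first property and the bounds $\|z_i\|\le2\sqrt d$ hold with high probability. For a fixed unit vector $g$, we have $\langle g,z_i\rangle\ge4\sqrt s$ with probability at least $e^{-9s}$. This fails for all $i$ with probability at most $\exp(-e^s)$. A μ-net of the sphere has at most $(3\sqrt d)^d$ points, and $e^s\ge d^{c'}$. So with high probability, every net point has inner product at least $2\mu$ with some $a_i$. This gives the second property.

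Let $C_0$ be the union of the lines through the $a_i$, and let $C^\star=C_0\cup\mathrm{span}(\theta^\star)$. The cone $C^\star-C^\star$ is a union of at most $(N+1)^2$ subspaces of dimension at most two. Its width is therefore $O(\sqrt s)$.

*The instance.* Let $\lambda=(\kappa-1)/4$. Draw $\theta^\star$ with density proportional to

$$(1+\lambda\|\theta\|^2)^{-n/2}\,e^{-d\|\theta\|^2/2},$$

and put $\Sigma=(I+\lambda\theta^\star\theta^{\star\top})^{-1}$.

The density of $\|\theta^\star\|$ has a decreasing ratio to that of $\chi_d/\sqrt d$ and an increasing ratio to that of $\chi_{d-n}/\sqrt d$. So $\|\theta^\star\|$ lies stochastically between these two variables. Since $n\le d/4$, we get $1/2\le\|\theta^\star\|\le2$ with probability at least $0.99$. On this event, $\kappa^{-1}I\preceq\Sigma\preceq I$.

*What the samples reveal.* Let the rows of $X$ be the covariates, and let $y=X\theta^\star$. The first factor of the prior cancels the determinant in the likelihood. The joint density of $(\theta^\star,X)$ is thus proportional to

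$$\exp\left(-\tfrac12\big(d\|\theta\|^2+\lambda\|X\theta\|^2+\|X\|_F^2\big)\right).$$

Given $(X,y)$, it follows that $\theta^\star=X^+y+\zeta$, where ζ is a centered Gaussian on $\ker X$ with variance $1/d$ in each direction.

Given $\theta^\star$, each label has variance at most $1/\lambda$. The restriction of $X$ to the orthogonal complement of $\theta^\star$ is a standard Gaussian $n\times(d-1)$ matrix. So with probability at least $0.98$, we have $\|y\|^2\le100n/\lambda$ and the least singular value of $X$ is at least $\sqrt d/4$. In that case,

$$\|X^+y\|^2\le\frac{1600\,n}{\lambda d}\le\Big(\frac\mu{100}\Big)^2.$$

*What the projections reveal.* Run the algorithm with projections onto $C_0$ and $C_0-C_0$ in place of the true ones. For a query $g$, let $a(g)$ be a decoy that maximizes $|\langle g,a_i\rangle|$. Call $g$ and $g-\langle g,a(g)\rangle a(g)$ *test vectors*. The output $\hat\theta$ is also a test vector.

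There are at most $2e^{cs}+1$ test vectors, and they are independent of ζ given $(X,y)$. Each test vector $h$ satisfies $|\langle h,\zeta\rangle|\le\mu\|h\|/100$ except with probability $2e^{-s/20000}$. Each decoy satisfies $|\langle a_i,\zeta\rangle|\le1/25$ except with probability $2e^{-d/1250}$.

Write $b=\theta^\star/\|\theta^\star\|$. With probability at least $0.9$, all the preceding events hold, and then

$$|\langle h,b\rangle|\le\frac\mu{10}\|h\|\ \text{ for all test vectors }h,\qquad|\langle a_i,b\rangle|\le\frac1{10}\ \text{ for all }i. \tag{9}$$

We claim that, under (9), every answer is also an exact projection onto the true cone. For $C^\star$, this follows from $|\langle g,b\rangle|\le\mu\|g\|\le|\langle g,a(g)\rangle|$.

For $C^\star-C^\star$, we must rule out each plane $\mathrm{span}(a,b)$ with $a$ a decoy. Put $h=g-\langle g,a\rangle a$. The projection of $g$ onto this plane has squared length at most $\langle g,a\rangle^2+\langle h,b\rangle^2/0.99$. Its projection onto $\mathrm{span}(a,a')$ has squared length at least $\langle g,a\rangle^2+\langle h,a'\rangle^2$. It therefore suffices to find a decoy $a'$ with $|\langle h,a'\rangle|\ge2|\langle h,b\rangle|$.

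- If $a=a(g)$, then $h$ is a test vector, and (8) and (9) provide $a'$.
- Otherwise, take $a'=a(g)$ and let $M=|\langle g,a'\rangle|\ge\mu\|g\|$. Then (8) and (9) give $|\langle h,a'\rangle|\ge0.9M$ and $|\langle h,b\rangle|\le0.2M$.

This proves the claim. Let the true oracles break ties in favor of the decoy answers. Under (9), the true run then coincides with the simulated one. Its output satisfies $|\langle\hat\theta,b\rangle|\le\|\hat\theta\|/10$, so

$$\|\hat\theta-\theta^\star\|\ge\sqrt{0.99}\,\|\theta^\star\|\ge1/4 .$$

With probability at least $0.9$, the instance is admissible and the algorithm fails. Averaging over $\theta^\star$ gives a fixed admissible instance on which it fails with probability at least $1/2$. ∎
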